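# Square-root curvature correction in singular neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks are singular models. Where their Fisher matrix loses rank, gradient descent can slow to a power law and natural gradient descent can explode. Huh (2020) found that preconditioning by the inverse square root of the Fisher matrix, called $\sqrt{\text{NGD}}$, avoids both problems in aligned deep linear networks. We prove a counterpart for every analytic architecture. For almost every target, the loss satisfies a Polyak–Łojasiewicz inequality in the square-root metric at all critical points in a bounded region, however degenerate they are. Bounded $\sqrt{\text{NGD}}$ flows therefore converge exponentially in function space. With one sample per step, bounded runs approach a critical map at the parametric rate $1/k$ up to logarithms, and so does a clipped full-matrix RMSProp. No other fractional power has this guarantee, and SGD can be held to nearly $k^{-1/2}$ under any step-size rule.

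## 1. Introduction

Online natural gradient descent (NGD) is statistically efficient when the Fisher matrix is invertible at the limit (Amari, 1998). Neural networks violate this hypothesis, and their singularities cause plateaus and slow convergence (Amari et al., 2006; Watanabe, 2009). Huh (2020) studied corrections of fractional order $q$, which interpolate between NGD ($q=1$) and gradient descent ($q=\infty$). In deep linear networks that decouple into scalar chains, the order $q=2$ leaves saddles in finite time at bounded speed, and order $q$ caps the effective depth at $q$. Nonlinear networks were left open. Does one exponent deal with the singularities of all networks, and does its advantage survive finite steps and sampling noise?

The convergence theory for general analytic networks rests on the Łojasiewicz inequality $|\nabla L|\ge c|L-\bar L|^\theta$, where $\theta<1$ can be arbitrarily close to 1. Bounded runs of stochastic gradient descent (SGD) converge (Tadić, 2015; Dereich & Kassing, 2021). Near a minimum the known loss rate is about $k^{-1/(4\theta-1)}$, which degrades to $k^{-1/3}$ (Weissmann et al., 2024). Analyses of adaptive methods use the same inequality (Barakat & Bianchi, 2021; Ibragimov & Jentzen, 2026). Linear rates have required a nonsingular kernel (Zhang et al., 2019; Arbel et al., 2023) or geometric conditions checked model by model (Díaz et al., 2025; Josz & Ouyang, 2026).

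**Contribution** The rates below hold for any analytic network and almost every target, and their exponents do not involve $\theta$.

1. A bounded region contains finitely many critical input-output maps, and $\sqrt{\text{NGD}}$ satisfies a Polyak–Łojasiewicz inequality relative to them. For $q\ge2$, the bound "effective depth at most $q$" holds for every architecture (Theorem 1).
2. Bounded $\sqrt{\text{NGD}}$ flows converge exponentially. Descent from the plateau at small initialization takes a time independent of the initialization scale (Theorem 2).
3. Bounded runs of online $\sqrt{\text{NGD}}$ converge at rate $\log^2k/k$. With noisy labels, the Fisher matrix can be replaced by a running average of past gradients at the cost of more logarithms (Theorem 3).
4. Every order $q\ne2$ misses this rate by a power of $k$ on some polynomial model. So does SGD with arbitrary adaptive steps (Theorem 4).

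## 2. Setup and notations

A network with parameters $w\in\mathbb R^P$ computes a map $f_w(x)\in\mathbb R^o$. The input distribution has compact support $\mathcal X$, which may be a finite dataset. We assume that $f$ is real-analytic in $(w,x)$ near $\mathbb R^P\times\mathcal X$. This covers any composition of linear layers, tanh, GELU, SiLU, softmax attention, and normalization with a positive offset.

The labels $Y$ are bounded, and the *target* is $y(x)=\mathbb E[Y\mid x]$. The loss is

$$L(w)=\mathbb E\big[\Phi(f_w(x))-y(x)\cdot f_w(x)\big],\tag{1}$$

where $\Phi$ is analytic with positive definite Hessian. The choice $\Phi(z)=|z|^2/2$ gives the square loss up to a constant, and $\Phi(z)=\log(1+\sum_i e^{z_i})$ gives cross-entropy.

**Gradient and Hessian$_+$** Let $J_x=\nabla_wf_w(x)\in\mathbb R^{P\times o}$. The sample gradient, the gradient and the Fisher (Gauss–Newton) matrix are

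$$\hat g=J_x\big(\nabla\Phi(f_w(x))-Y\big),\qquad g=\mathbb E\,\hat g,\qquad H_+=\mathbb E\big[J_x\nabla^2\Phi(f_w(x))\,J_x^\top\big].$$

The rule of order $q\in[1,\infty]$ and its rate of loss decrease are

$$\dot w=-H_+^{-1/q}g,\qquad D_q=g^\top H_+^{-1/q}g .\tag{2}$$

Negative powers are powers of the pseudo-inverse.

**Conventions** Fix a closed ball $B\subset\mathbb R^P$ of any radius. Positive constants $c,C$ may change from line to line. They may depend on the network, the data distribution, $q$ and $B$, but not on $w$. We write $M\asymp M'$ for $cM'\preceq M\preceq CM'$, and $\|\cdot\|_\infty$ for the supremum over $\mathcal X$. A minimum over the empty set equals 1.

## 3. Parameter dynamics

We first show that $\sqrt{\text{NGD}}$ has bounded speed, even on single samples. Fix an orthonormal basis $e_1,e_2,\dots$ of $L^2(\mathcal X;\mathbb R^o)$ consisting of bounded functions. Let

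$$u(w)=\big(\langle e_j,f_w\rangle\big)_{j\le N},\qquad A=\nabla u\in\mathbb R^{P\times N}.$$

**Lemma 1.** *For $N$ large enough and all $w,w'\in B$,*

$$\|f_w-f_{w'}\|_\infty+|L(w)-L(w')|\le C\,|u(w)-u(w')| .\tag{3}$$

The proof is a Noetherian argument of the kind used in singular learning theory (see S.I.1). Fix such an $N$, which does not depend on the target.

Differentiating (3) gives $J_xJ_x^\top\preceq CAA^\top$, and Bessel's inequality gives $AA^\top\preceq\mathbb E[J_xJ_x^\top]$. Hence, on $B$,

$$H_+\asymp AA^\top,\qquad \hat g\hat g^\top\preceq CH_+,\qquad gg^\top\preceq CH_+ .\tag{4}$$

Thus $\hat g$ and $g$ lie in the range of $H_+$, and both $|H_+^{-1/2}\hat g|$ and $|H_+^{-1/2}g|$ are at most a constant $C_0$.

**Trajectories** The field (2) can be discontinuous where the rank of $H_+$ changes. We call a *trajectory* any $C_0$-Lipschitz curve in $B$ that satisfies $H_+^{1/2}\dot w+g=0$ for almost every time. This includes the classical solutions of (2) with $q=2$. The admissible velocities form a nonempty compact convex set with closed graph, so trajectories exist up to the boundary of $B$ (Filippov, 1988). Along each of them $\dot L=-D_2$.

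## 4. Map dynamics

A statement holds for *almost every target* if, for every bounded $y_0$, it holds for $y=y_0+\sum_{j\le N}v_je_j$ at Lebesgue-almost every $v\in\mathbb R^N$. For a finite dataset, with the whole basis used, this has its usual meaning. Such perturbations do not remove singularities. For example, the origin of a linear network of depth $d\ge3$ has zero gradient and zero Hessian for every target.

A *critical map* is a map $f_w$ with $w\in B$ and $g(w)=0$.

**Theorem 1.** *For almost every target there are finitely many critical maps $\bar f_1,\dots,\bar f_m$, and their losses $\bar L_j$ are distinct. Put*

$$\mathcal E_j(w)=\|f_w-\bar f_j\|_\infty^2+|L(w)-\bar L_j|,\qquad\mathcal E=\min_j\mathcal E_j .$$

*Then throughout $B$,*

$$g^\top H_+^{-1/2}g\ \ge\ c\,\mathcal E .\tag{5}$$

*More generally, $D_q\ge c\,\mathcal E^{\max(1,\,2-2/q)}$ for each $q\in[1,\infty]$.*

The idea of the proof is to move the target so as to cancel the residual along the large singular directions of the Jacobian. The remaining gradient is then of size $D_2$, whereas the original gradient can be of size $\sqrt{D_2}$. To use this, we need an error bound that is uniform over nearby targets.

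### 4.1. Critical maps of nearby targets

Write $L_v=L_0-v\cdot u$ and $g_v=\nabla L_0-Av$ for the loss and gradient of the perturbed target.

**Lemma 2.** *Almost every $v$ has a neighborhood $O$, constants $C<\infty$ and $\theta\in(0,1)$, and analytic functions $\bar L_1<\dots<\bar L_m$ on $O$ with the following properties. Each $\bar u_j=-\nabla\bar L_j$ has a differential of constant rank. For all $v'\in O$ and $w\in B$:*

*(a) the critical values of $L_{v'}$ in $B$ are the $\bar L_j(v')$, and $u=\bar u_j(v')$ at every critical point of value $\bar L_j(v')$;*

*(b) $\min_j|u(w)-\bar u_j(v')|\le C|g_{v'}(w)|$;*

*(c) $\min_j|L_{v'}(w)-\bar L_j(v')|^\theta\le C|g_{v'}(w)|$.*

Part (b) is an instance of the strict Thom condition of stratification theory (Kurdyka & Parusiński, 1994). We prove it by the classical wing argument.

The functions $L_0$ and $u$ are analytic near $B$, so all sets below are *definable*, meaning globally subanalytic. We use the following facts (van den Dries & Miller, 1996):

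- A definable set has null boundary, so it is null unless it contains a ball.
- A definable family of nonempty sets has a definable selection.
- Off a closed null set, a definable family of finite subsets of $\mathbb R$ is locally a union of ordered analytic graphs. In particular, definable functions are analytic off a closed null set.

We also use Puiseux's theorem with parameters (Pawłucki, 1984). If $w(v,t)$ is bounded and definable on $O\times(0,1)$, then for some ball $O'\subset O$ and integer $r\ge1$, the function $w(v,t^r)$ extends analytically across $O'\times\{0\}$.

*Proof.* (a) By Sard's theorem and definability, each $L_v$ has finitely many critical values in $B$. So near almost every $v$ they form analytic graphs $\bar L_j$, whose Hessians have constant rank.

Suppose that for all $v$ in a ball there is a critical point $w(v)$ of value $\bar L_j(v)$ with $u(w(v))\ne\bar u_j(v)$. On a smaller ball we can choose $w(v)$ analytic. Differentiating $\bar L_j(v)=L_v(w(v))$ gives $\nabla\bar L_j=-u(w(v))$, a contradiction. Thus (a) holds off a closed null set.

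(b) First allow $C$ to depend on $v$. If no $C$ works on a set of positive measure, then on some ball there is a definable $w(v,t)\in B$, for $0<t<1$, with

$$|g_v(w(v,t))|<t\,\min_j|u(w(v,t))-\bar u_j(v)| .$$

Replacing $t$ by $t^r$ in $w$ preserves this inequality. After shrinking the ball, we may therefore assume that $w$ is analytic across $t=0$. Define

$$G=g_v(w(v,t)),\qquad U=u(w(v,t))-u(w(v,0)),\qquad h=L_v(w(v,t))-L_v(w(v,0)).$$

The point $w(v,0)$ is critical, so (a) gives $|G|<t|U|$. In particular $U\not\equiv0$. Let $t^n$ be the highest power of $t$ that divides $U$. Then $t^{n+1}$ divides $G$. The chain rule gives

$$\partial_th=G\cdot\partial_tw,\qquad\nabla_vh=-U+(\partial_vw)^\top G .$$

Since $h(v,0)=0$, the first identity shows that $t^{n+2}$ divides $h$, and hence $\nabla_vh$. The second then shows that $t^{n+1}$ divides $U$, a contradiction.

(c) For each fixed $v$, this is the Łojasiewicz inequality on the compact set $B$.

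Finally, let $E_n$ be the definable set of $v$ at which (b) and (c) hold with $C=n$ and $\theta=1-1/n$. These sets cover almost every $v$, and each has null boundary. So almost every $v$ is interior to one of them. □

### 4.2. The square-root inequality

*Proof of Theorem 1.* Fix $v$ as in Lemma 2. By (3), $u(w)$ determines $f_w$ and $L(w)$. So there is one critical map for each $j$, and the points $\bar u_j(v)$ are distinct. Shrink $O$ so that the sets $\bar u_j(O)$ are at positive distance from one another, and likewise the sets $\bar L_j(O)$.

*Step 1: critical maps of nearby targets.* Let $w'\in B$ be a critical point of $L_{v'}$ with value $\bar L_j(v')$. Then

$$L_v(w')-\bar L_j(v)=\bar L_j(v')-\bar L_j(v)+(v'-v)\cdot\bar u_j(v')=:R(v').$$

We have $R(v)=0$ and $dR=(v'-v)\cdot d\bar u_j$. The constant rank theorem gives coordinates $(z_1,z_2)$ centered at $v$ in which $\bar u_j$ is a bi-Lipschitz function of $z_1$ alone. Then $R$ also depends only on $z_1$, and it vanishes together with its differential at $z_1=0$. After shrinking $O$ again,

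$$|L_v(w')-\bar L_j(v)|\le C\,|\bar u_j(v')-\bar u_j(v)|^2 .\tag{6}$$

*Step 2: moving the target.* Fix $w\in B$ and write $D=D_2(w)$. The function $\mathcal E$ is bounded and vanishes where $D$ does, so we may assume that $D$ is small and positive.

Take a singular value decomposition $A=\sum_is_i\xi_i\zeta_i^\top$ with $s_i>0$. By (4) and operator monotonicity of the square root,

$$g=\sum_is_ia_i\xi_i,\qquad\sum_ia_i^2\le C,\qquad D\asymp\sum_is_ia_i^2 .$$

In particular $|g|^2\le CD$. For a threshold $\tau>0$ let $v_\tau=v+\sum_{s_i>\tau}a_i\zeta_i$. Then $g_{v_\tau}(w)=\sum_{s_i\le\tau}s_ia_i\xi_i$, and therefore

$$|v_\tau-v|^2\le CD/\tau,\qquad|g_{v_\tau}(w)|\le C\tau .\tag{7}$$

Take $\tau=KD$, with a constant $K$ so large that $v'=v_\tau$ lies in $O$. Lemma 2(b), applied at $v'$ and at $v$, gives

$$|u(w)-\bar u_j(v')|\le CD,\qquad|u(w)-\bar u_j(v)|\le C\sqrt D .\tag{8}$$

The index $j$ is the same in both bounds, because $D$ is small and the sets $\bar u_j(O)$ are separated.

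*Step 3: conclusion.* By (3) and the second bound in (8), $\|f_w-\bar f_j\|_\infty^2\le CD$. With $w'$ as in Step 1, (3) and the first bound give $|L_v(w)-L_v(w')|\le CD$. The two bounds together show that the right side of (6) is at most $CD$. Hence $\mathcal E_j(w)\le CD$, which is (5).

For $q\le2$, boundedness of $H_+$ gives $D_q\ge cD_2$. For $q>2$, put $b=H_+^{-1/2}g$, so that $D_q=b^\top H_+^{1-1/q}b$ and $|b|\le C_0$. Hölder's inequality in an eigenbasis of $H_+$ gives $D_2^{\,2-2/q}\le CD_q$. □

### 4.3. Plateaus

**Theorem 2.** *For almost every target, the following hold.*

*(a) For $0<\delta\le1$, every trajectory spends total time at most $C\log(2/\delta)$ in $\{\mathcal E\ge\delta\}$.*

*(b) Every trajectory defined for all $t\ge0$ satisfies $\mathcal E_j(w(t))=O(e^{-ct})$ for some $j$.*

*(c) Suppose $H_+(w_0)=0$ at an interior point $w_0$ of $B$. There are $T>0$, $\vartheta\in(0,1)$ and a neighborhood of $w_0$ such that every trajectory starting there with $L(w(0))<L(w_0)$ satisfies*

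$$L(w(t))\le L(w_0)-c\,t^{1/(1-\vartheta)}\qquad(0\le t\le T).$$

Part (c) applies at the origin of any bias-free feedforward network of depth at least 2 whose activation vanishes at zero. The bound does not involve the initialization scale.

*Proof.* (a) On that set, (5) gives $-\dot L\ge c\max(\delta,\min_j|L-\bar L_j|)$. Integrate the reciprocal over the bounded range of $L$.

(b) The loss decreases, and by (a) its limit is some $\bar L_j$. Eventually $\dot L\le-c(L-\bar L_j)$, so the loss converges exponentially. By (4),

$$|\dot u|^2\le C\dot w^\top H_+\dot w=C|g|^2\le-C\dot L .$$

Hence $\int_t^{t+1}|\dot u|\le C(L(w(t))-\bar L_j)^{1/2}$, and $u$ converges exponentially. By (3) so does $f_w$, and by (a) its limit is $\bar f_j$.

(c) The point $w_0$ is critical for every target, so $\bar u_j\equiv u(w_0)$ on $O$ for one $j$. Near $w_0$ the quantity $D\le C\|H_+\|^{1/2}$ is small, and (8) gives $|u(w)-u(w_0)|\le CD$.

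Suppose $D>0$. Choose $\kappa\in(\theta,1)$ and let $v''=v_\tau$ with $\tau=D^\kappa$. By (7), $v''\in O$. We have

$$L_v(w)-L_v(w_0)=\big[L_{v''}(w)-\bar L_j(v'')\big]+(v''-v)\cdot\big(u(w)-u(w_0)\big).$$

Since $w$ is near $w_0$, the index $j$ attains the minimum in Lemma 2(c). By (7), the bracket is $O(D^{\kappa/\theta})$ and the last term is $O(D^{1+(1-\kappa)/2})$. Both exponents exceed 1. So $D\ge c|L-L(w_0)|^\vartheta$ near $w_0$ for some $\vartheta<1$, and this also holds where $D=0$. The speed bound keeps the trajectory in this region for a fixed time $T$. Integrating gives the claim. □

### 4.4. Effective depth

For the balanced chain $f=z^d$ with $y\ne0$, we have $D_q\asymp\mathcal E^p$ near $z=0$, where $p=2(1-1/d)(1-1/q)$ is the exponent of Huh (2020). Letting $d\to\infty$ shows that the exponent $2-2/q$ in Theorem 1 is optimal for $q\ge2$. It is also the exponent of gradient descent on a chain of depth $q$. In this sense, order $q$ limits every analytic network to effective depth $q$.

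Exceptional targets do exist. For $f=z^2$, $y=0$ and the square loss, $D_2=2|z|^5$ while $\mathcal E\asymp z^4$.

## 5. Online dynamics

In continuous time, a gradient flow can also be accelerated by rescaling time. Counting samples removes this freedom. Let $\hat g_k$ be the gradient at $w_k$ on a fresh independent sample. For $k\ge3$, online $\sqrt{\text{NGD}}$ is

$$w_{k+1}=w_k-\eta_kH_+(w_k)^{-1/2}\hat g_k,\qquad\eta_k=\frac{\log k}{k}.\tag{9}$$

We also consider a version that never computes $H_+$:

$$w_{k+1}=w_k-\eta_k\,\mathrm{clip}_k\big[(G_k+\epsilon_k^2I)^{-1/2}\hat g_k\big],\qquad G_{k+1}=(1-\beta_k)G_k+\beta_k\hat g_k\hat g_k^\top .\tag{10}$$

Here $G_3=0$, $\beta_k=1/\log^2k$, $\epsilon_k=\log^5k/k$, and $\mathrm{clip}_k$ is the projection onto the ball of radius $\log k$. This is full-matrix RMSProp (Agarwal et al., 2019; Staib et al., 2019), with a delayed estimate and clipping as in Taniguchi et al. (2024). No schedule depends on the network.

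**Theorem 3.** *For almost every target, the following holds almost surely on the event that $w_k\in B$ for all large $k$. Under (9) there is a critical map $\bar f_j$ with*

$$\|f_{w_k}-\bar f_j\|_\infty^2+|L(w_k)-\bar L_j|=O\!\left(\frac{\log^2k}{k}\right).$$

*If $\mathrm{Cov}(Y\mid x)\succeq\sigma^2I$ for some $\sigma>0$ and all $x$, the same holds under (10) with $\log^5k$ in place of $\log^2k$.*

The proof is in S.I.2. It is known that a Polyak–Łojasiewicz inequality and bounded noise give the rate $1/k$ (Karimi et al., 2016). Theorem 1 supplies the inequality for $q\le2$, while (4) bounds the noise for $q\ge2$. Apart from logarithms the rate cannot be improved, because the setting includes the estimation of a mean.

The restriction to bounded runs is the usual one (Tadić, 2015). It disappears if each weight is written as a constant times the sine of a trained angle. The network is then still analytic, and all quantities are periodic.

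## 6. Effect of other corrections

In this section we use the square loss and a single input, so $f_w$ and $y$ are vectors.

**Theorem 4.** *In each of the following cases there are a polynomial model, bounded label noise and an open set of targets with the stated property.*

*(a) Let $q<2$ and $\gamma>0$, or let $q>2$ and $\gamma>1/(2-2/q)$. The only critical point is the global minimizer. From almost every $w_1$, and for all deterministic steps $\eta_k>0$ with $\sum\eta_k=\infty$, the rule $w_{k+1}=w_k-\eta_kH_+^{-1/q}\hat g_k$ achieves $L(w_k)-\min L=O(k^{-\gamma})$ with probability zero.*

*(b) Let $\gamma>1/2$. The global minimizers have a compact neighborhood $U$ containing no other critical point. For an open set of $w_1\in U$, every SGD run satisfies*

$$L(w_k)-\min L\ge c(w_1)\,k^{-\gamma}$$

*for as long as it stays in $U$. The steps may depend on all the samples and on the training horizon. The bound also holds for every convex combination of the maps $f_{w_1},\dots,f_{w_k}$.*

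The proof is in S.I.3. In (a) one can take $\gamma<1$ whenever $q\ne2$. Part (b) covers normalization, line search and any other scalar adaptation of SGD. For almost every target in the same example, runs of (9) that stay in $U$ have excess loss $O(\log^2k/k)$.

**Block-diagonal correction** Inequality (5) needs the off-diagonal blocks of $H_+$. Take $f=(a+b,(a-b)^d)$ with $d\ge3$ and $y_2\ne0$. Near $a=b$, both diagonal entries of $H_+$ are close to 1. On the line $a+b=y_1$, the diagonal version of $\sqrt{\text{NGD}}$ therefore decreases the loss only at a rate of order $|g|^2\asymp\mathcal E^{2-2/d}$.

## 7. Discussion

**Parameter vs map dynamics** Huh (2020) described a trade-off between stable parameters and fast maps. For general networks, bounded parameter steps require $q\ge2$ and inequality (5) requires $q\le2$. At $q=2$ both hold, and the gain can be measured in samples.

**Generic targets** A generic linear term in the parameters gives quadratic growth at the local minima of a semialgebraic loss (Drusvyatskiy et al., 2016). A generic target is a much weaker perturbation, because it leaves the degeneracies of the parametrization in place. Theorem 1 shows that the square root compensates for all of them.

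**Limitations** The limiting map in Theorems 2 and 3 need not be a local minimum, and convergence of the parameters is not claimed. The constants are not explicit and may grow quickly with the network. Exactly realizable targets can belong to the exceptional set. Theorem 4(a) does not cover damped rules or schedules tuned to a fixed horizon. Networks with ReLU activations are not analytic and need a separate analysis.

## Supplemental Materials

### S.I.1. Finite-dimensional reduction: Lemma 1

We use Cartan's theorem on division with bounds (Gunning & Rossi, 1965, Section II.D). Let $F_1,\dots,F_N$ be holomorphic on a neighborhood $V$ of $z_0$. Then there are a neighborhood $V'\subset V$ of $z_0$ and a constant $K$ with the following property. Every bounded holomorphic $F$ on $V$ whose germ at $z_0$ lies in the ideal generated by the $F_j$ equals $\sum a_jF_j$ on $V'$, with $\sup_{V'}|a_j|\le K\sup_V|F|$.

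Fix $z_0\in B\times B$. Since $\mathcal X$ is compact, the functions $(w,w')\mapsto f_w(x)-f_{w'}(x)$ extend holomorphically to one complex neighborhood $V$ of $z_0$, with a bound uniform in $x$. For $\varphi$ in the span of the $e_j$, put

$$F_\varphi(w,w')=\mathbb E\big[\varphi(x)\cdot(f_w(x)-f_{w'}(x))\big].$$

Then $\sup_V|F_\varphi|\le C\|\varphi\|_{L^1}$. The ring of germs at $z_0$ is Noetherian, so all $F_\varphi$ lie in the ideal generated by $F_{e_1},\dots,F_{e_N}$ for some $N$. Cartan's theorem gives, for real $(w,w')\in V'$,

$$|F_\varphi(w,w')|\le C\|\varphi\|_{L^1}|u(w)-u(w')| .$$

The span of the $e_j$ is dense in $L^1$. Duality and continuity in $x$ therefore give the bound on $\|f_w-f_{w'}\|_\infty$. Cover $B\times B$ by finitely many such neighborhoods and take the largest $N$. The bound on the loss follows from (1), because $\Phi$ is Lipschitz on bounded sets. □

### S.I.2. Online rate: Theorem 3

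Write $H_k,A_k,g_k,u_k,L_k$ for the values at $w_k$. Let $\mathcal F_k$ be generated by the samples before step $k$. For rule (9), put $\Sigma_k=H_k$ and $\epsilon_k=0$. For rule (10), put $\Sigma_k=G_k+\epsilon_k^2I$. Call step $k$ *good* if $w_k\in B$ and

$$\Sigma_k\asymp H_k+\epsilon_k^2I\tag{S.I.1}$$

with the deterministic constants obtained below. This event belongs to $\mathcal F_k$.

**Late steps are good** Work on the event in the theorem. There is nothing to prove for (9).

For (10), $G_k=\sum_{i<k}\omega_{ki}\hat g_i\hat g_i^\top$, where the weights $\omega_{ki}=\beta_i\prod_{i<l<k}(1-\beta_l)$ have sum at most 1. The indices $i<k-3\log^3k$ have total weight $O(k^{-3})$. The gradients along the run are bounded, so these indices contribute $o(\epsilon_k^2)$.

For the other indices, clipping gives $|w_i-w_k|\le C\epsilon_k$. Since $A$ is Lipschitz on $B$, (4) yields

$$H_i+\epsilon_k^2I\asymp H_{i'}+\epsilon_k^2I\tag{S.I.2}$$

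whenever $i,i'\in[k-3\log^3k,\,k]$ and $w_i,w_{i'}\in B$. Together with $\hat g_i\hat g_i^\top\preceq CH_i$, this proves the upper bound in (S.I.1).

For the lower bound, let $k_0=k-\lceil\log^2k\rceil$ and $Q=(H_{k_0}+\epsilon_k^2I)^{-1/2}$. For $k_0\le i<k$, define

$$X_i=Q\big(\hat g_i\hat g_i^\top+\epsilon_k^2I\big)Q$$

if $w_{k_0},w_i\in B$, and $X_i=I$ otherwise. The noise assumption gives $\mathbb E[\hat g\hat g^\top]\succeq\sigma^2\,\mathbb E[J_xJ_x^\top]\succeq cH_+$ on $B$. By (4) and (S.I.2), $\|X_i\|\le C$ and $\mathbb E[X_i\mid\mathcal F_i]\succeq cI$.

Azuma's inequality, applied to each entry, shows that the average of the $X_i$ is at least $cI/2$ except with probability $Ce^{-c\log^2k}$. These probabilities are summable. For these indices $\omega_{ki}\ge c/\log^2k$, so almost surely $\Sigma_k\succeq cQ^{-2}$ for large $k$. Now (S.I.2) gives the lower bound in (S.I.1).

**One step** At a good step let $M_k=\Sigma_k^{-1/2}$ and $\pi_k=g_k^\top M_kg_k$. By (4) and (S.I.1), $|M_k\hat g_k|\le C$ for every sample, so clipping is eventually inactive. Moreover,

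$$|g_k|^2+|A_k^\top M_kg_k|^2\le C\pi_k,\qquad\mathcal E(w_k)\le C(\pi_k+\epsilon_k).\tag{S.I.3}$$

The first bound holds because $\Sigma_k$ is bounded and $A_kA_k^\top\preceq C\Sigma_k$. For the second, operator monotonicity and the inequality $h/\sqrt{h+\epsilon^2}\ge\sqrt h-\epsilon$ give $\pi_k\ge c\,(D_2(w_k)-C_0^2\epsilon_k)$. Then apply Theorem 1.

For large $k$, Taylor expansion gives

$$L_{k+1}-L_k=-\eta_k\pi_k+\eta_k\chi_k+O(\eta_k^2),$$

$$u_{k+1}-u_k=-\eta_kA_k^\top M_kg_k+\eta_k\psi_k+O(\eta_k^2),$$

where $\chi_k=g_k^\top M_k(g_k-\hat g_k)$ and $\psi_k=A_k^\top M_k(g_k-\hat g_k)$. Set $\pi_k,\chi_k,\psi_k$ to zero at steps that are not good. Then $\chi_k$ and $\psi_k$ are martingale differences, with $\chi_k^2\le C_1\pi_k$ and $|\psi_k|\le C$.

**Concentration** Almost surely, for all large $k$ and all $k<k'\le2k$, the sums over $k\le i<k'$ satisfy

$$\Big|\sum\eta_i\chi_i\Big|\le\frac12\sum\eta_i\pi_i+C\eta_k\log k,\qquad\Big|\sum\eta_i\psi_i\Big|^2\le C\log k\sum\eta_i^2 .\tag{S.I.4}$$

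To see the first bound, take $s=1/(C_1\eta_k)$. By Hoeffding's lemma, $\exp\big(s\sum\eta_i(\pm\chi_i-\pi_i/2)\big)$ has mean at most 1. So the bound fails with probability $O(k^{-3})$. Azuma's inequality gives the same failure probability for the second bound. Sum over $k'$ and apply the Borel–Cantelli lemma.

**Blocks** Cut the late steps into consecutive blocks $[k_n,k_{n+1})$, each with $\sum\eta_i\in[1,2]$. Since $k\eta_k\to\infty$, we have $k_{n+1}/k_n\to1$. Let $S_n=\sum\eta_i\pi_i$ over block $n$, and put

$$\ell_n=L_{k_n},\qquad r_n=\eta_{k_n}\log k_n+\epsilon_{k_n}.$$

Then $r_n\to0$ and $r_{n+1}/r_n\to1$. The expansions, (S.I.3), (S.I.4) and the Cauchy–Schwarz inequality give, for every $i$ in block $n$,

$$S_n\le2(\ell_n-\ell_{n+1})+Cr_n,\qquad|L_i-\ell_n|+|u_i-u_{k_n}|^2\le C(S_n+r_n).$$

Some index in the block has $\pi_i\le S_n$, and hence $\mathcal E(w_i)\le C(S_n+r_n)$. By (3) and the last display, this bound extends to the whole block. Thus

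$$\max_{k_n\le i<k_{n+1}}\mathcal E(w_i)\le C(\ell_n-\ell_{n+1})+C'r_n .\tag{S.I.5}$$

In particular, for some $c\in(0,1]$,

$$\ell_{n+1}\le\ell_n-c\min_j|\ell_n-\bar L_j|+Cr_n .$$

**The recursion** The upward increments of $\ell_n$ tend to zero. On a compact interval containing no $\bar L_j$, the increments are eventually negative and bounded away from zero. Such an interval is therefore crossed upward only finitely often. So the bounded sequence $\ell_n$ converges, and its limit is some $\bar L_j$.

For large $n$, the ratio $z_n=(\ell_n-\bar L_j)/r_n$ satisfies

$$z_{n+1}\le z_n-\tfrac c2|z_n|+2C .$$

Hence $z_n$ is bounded above. If $z_n<-8C/c$ at some large $n$, then $|z_n|$ grows by a factor of at least $1+c/4$ at every later step. This would force $r_n|z_n|\to\infty$, which is impossible. Therefore $|\ell_n-\bar L_j|=O(r_n)$.

By (S.I.5), $\mathcal E(w_i)=O(r_n)$ on block $n$. Also $S_n=O(r_n)$, so $L_i\to\bar L_j$ and the minimum defining $\mathcal E$ is eventually attained at $j$. Finally, $r_n$ has order $\log^2k_n/k_n$ for (9) and $\log^5k_n/k_n$ for (10). □

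### S.I.3. Lower bounds: Theorem 4

Put $\alpha=1/q$. In part (a) the labels are $Y=y+\xi$, where $\xi$ has independent coordinates uniform on $[-1,1]$.

**Part (a), $q>2$** We may assume $\gamma<1$. Choose an even $d$ so large that $p=2(1-1/d)(1-\alpha)$ satisfies $\gamma p>1$. Take $w=(a,z)$, $f=(a,z^d)$ and $y_2<-1$. The only critical point is $(y_1,0)$, and

$$L-\min L\ge\tfrac12(a-y_1)^2+z^d .$$

Suppose that, with positive probability, $(a_k-y_1)^2+z_k^d\le Ck^{-\gamma}$ for all $k$.

The first coordinate obeys $a_{k+1}=(1-\eta_k)a_k+\eta_kY_{k,1}$. So $a_k$ is log-concave, and its density is at most $V_k^{-1/2}$, where $V_k$ is its variance (Lovász & Vempala, 2007). Our supposition then forces $V_k\le Ck^{-\gamma}$. Now

$$V_{k+1}=(1-\eta_k)^2V_k+\eta_k^2\ \ge\ V_k-2V_k^2+\eta_k^2/2 .$$

Thus $\eta_k\to0$ and $\sum_{n\le k<2n}\eta_k^2\le Cn^{1-2\gamma}$. The Cauchy–Schwarz inequality and summation over dyadic $n$ give $\sum_{i<k}\eta_i\le Ck^{1-\gamma}$.

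The second coordinate obeys

$$z_{k+1}=z_k-\eta_k\,d^{1-2\alpha}\,\mathrm{sign}(z_k)\,|z_k|^{1+d(p-1)}\,(z_k^d-Y_{k,2}).$$

If $z_1\ne0$, then almost surely no $z_k$ vanishes. On our event $z_k\to0$, so for large $k$,

$$|z_{k+1}|^{-d(p-1)}\le|z_k|^{-d(p-1)}+C\eta_k .$$

Hence $z_k^d\ge c\,k^{-(1-\gamma)/(p-1)}$ for a random $c>0$. Since $(1-\gamma)/(p-1)<\gamma$, this is a contradiction.

**Part (a), $q<2$** Choose $d\ge2$ with $\gamma(d-1)(2\alpha-1)\ge8$. Identify $\mathbb R^2$ with $\mathbb C$ and take $f=(|w|^2,w^d)$. The targets are $(y_1,y')$ with $y_1<-1$ and $|y'|<1/d$.

Write $\rho=|w|$. Since $\rho^d\le\rho^2+\rho^{2d}$, the radial derivative of $L$ is positive for $\rho>0$, and $L-L(0)\ge\rho^2/2$.

For $w\ne0$, the unit vector orthogonal to $w$ is an eigenvector of $H_+$ with eigenvalue $s^2$, where $s=d\rho^{d-1}$. The component of $\hat g_k$ along it is $s_k\zeta_k$, where $\zeta_k$ has conditional density at most 1. Therefore

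$$\rho_{k+1}\ge\eta_k\,s_k^{1-2\alpha}\,|\zeta_k| .$$

If $w_1\ne0$, then almost surely no $w_k$ vanishes. By the Borel–Cantelli lemma, $|\zeta_k|\ge k^{-2}$ for large $k$. If $\rho_k^2=O(k^{-\gamma})$, it follows that $\eta_k=O(k^2s_k^{2\alpha-1})=O(k^{-2})$. This contradicts $\sum\eta_k=\infty$.

**Part (b)** The example uses the fact that finite steps break the conservation law of a two-layer chain (Kunin et al., 2021). Choose an even $d\ge4$ with $d/(2d-3)\le\gamma$. Let $w=(a,b)$ and

$$\delta=1-a^2+b^2,\qquad f=(ab,\ \delta^d).$$

Take $|y_1|<1/4$, $-2<y_2<-1$, and $Y=y+(\pm1,\pm1)$ with independent fair signs. The minimizers are the points with $ab=y_1$ and $\delta=0$, and $L-\min L\ge\delta^d$.

Let $U=\{|ab|\le1/4,\ |\delta|\le\delta_0\}$ with $\delta_0$ small. The gradients of $ab$ and $\delta$ are independent on $U$, so $U$ contains no other critical point.

Put $R=ab-Y_1$ and $s=2d\,\delta^{d-1}(\delta^d-Y_2)$. An SGD step of size $\eta$ gives $a^+=a(1+\eta s)-\eta Rb$ and $b^+=b(1-\eta s)-\eta Ra$. Hence

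$$\delta^+=\delta-2\eta s(a^2+b^2)+\eta^2\big[(1-\delta)(R^2-s^2)+4abRs\big].$$

On $U$ we have $1/2\le|R|\le3/2$ and $|s|\le C|\delta|^{d-1}$, so the bracket is at least $1/8$ when $\delta_0$ is small. Minimizing over $\eta$ gives

$$\delta^+\ge\delta-C\delta^{2d-2}$$

for every sample and every step size.

Start from $\delta_1>0$. For small $\delta_0$, all $\delta_k$ stay positive and $\delta_{k+1}^{3-2d}\le\delta_k^{3-2d}+C$. Thus

$$\delta_i^d\ge c(w_1)\,k^{-d/(2d-3)}\qquad\text{for all }i\le k .$$

The second coordinate of any convex combination of $f_{w_1},\dots,f_{w_k}$ obeys the same bound, and so does its excess loss. □
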